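# Tailored Local Bases with Maximum-Norm Convergence Uniform over All Cellwise Constant Coefficients on Planar Square Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Tailored finite point operator networks predict the coefficients of local bases that are fixed by the equation. Du et al. (2024) left open how to choose these bases when the diffusion and reaction coefficients are themselves inputs. We answer this question for $-\nabla\cdot(a\nabla u)+bu=f$ on a rectangle divided into $M$ squares, with arbitrary constants $a>0$ and $b\ge0$ on each square and piecewise polynomial data of fixed degree.

We construct explicit local bases with $N$ functions per cell, and a label-free finite point loss with linear conservation constraints. For $N\ge C\log^3(2M)$, every minimizer has relative maximum-norm error at most $CM\exp(-cN^{1/3})$. The constants are independent of $a$ and $b$, so the estimate covers singular perturbations, unlimited contrast and checkerboard vertices simultaneously. In exact arithmetic, one feed-forward network of $M^{3/2}\operatorname{polylog}(M/\tau)$ elementary operations then approximates the whole coefficient-to-solution map to relative accuracy $\tau$. We also show that no local basis determined by a cell's own data converges uniformly.

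## 1 Introduction

Neural operators such as DeepONet (Lu et al. 2021) and IONet (Wu et al. 2024) have difficulty with thin layers and high contrast. The PI-TFPONet of Du et al. (2024) addresses this by predicting the coefficients of local solutions of the equation. Its error analysis is carried out in one dimension, and its input is the source term alone. The authors close by asking for local bases that adapt when $a$ and $b$ vary too.

A tailored basis should give accuracy at every point at a cost that does not depend on the coefficients. In one dimension, with cellwise constant coefficients, two functions per cell achieve this. In the plane the obstacle is the vertex, where four cells with four different layer widths meet. The solution there behaves like $r^\gamma$, and $\gamma$ can tend to zero as the contrast grows (Kellogg 1975). It therefore varies over an unbounded number of dyadic scales, and the exponent itself changes from one range of scales to the next. Energy estimates do not settle the question, because the energy norm hardly sees thin layers or weakly conducting cells.

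### Contributions

All results concern planar square grids, cellwise constant coefficients and piecewise polynomial data of fixed degree.

- We construct explicit local bases and a constrained quadratic loss. Its minimizers converge exponentially in $N^{1/3}$ in the maximum norm, uniformly over all $a>0$ and $b\ge0$ (Theorem 1).
- We obtain a single network of elementary operations for the map $(a,b,f)\mapsto u$. Its size is independent of the range of the coefficients (Theorem 2).
- We prove that the basis on a cell must depend on the coefficients of other cells (Theorem 3).

### Related Works

**Tailored solvers.** The tailored finite point method is due to Han, Huang, and Kellogg (2008), and Huang (2009) applied it to interface problems. The planar basis used by Du et al. (2024) and Xiao et al. (2026) consists of four exponentials determined by the cell's own coefficients. Theorem 3 applies to it.

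**Singular perturbation solvers.** For analytic coefficients on polygons, $hp$ finite elements converge exponentially and uniformly in a small parameter, in energy and balanced norms (Melenk 2002; Faustmann and Melenk 2017; Banjai, Melenk, and Schwab 2020). We borrow their geometric meshes and thin boundary elements. Those results do not cover unlimited contrast.

**High-contrast solvers.** Chu, Graham, and Hou (2010) treat smooth inclusions. Cohen et al. (2023) prove contrast-uniform $H^1$ rates for diffusion under a geometric assumption that excludes checkerboards. Special methods for vertex singularities in pure diffusion include Oh and Babuška (1992), Berggren et al. (2001) and Helsing (2011), and enrichment by singular functions is classical. Optimal local spaces (Babuška and Lipton 2011; Hauck, Ma, and Peterseim 2026) converge rapidly in energy, but they are defined by eigenproblems that must themselves be resolved. Li (2026) shows that local energy estimators cannot be both reliable and efficient uniformly in the contrast. Our loss is reliable and can be made small; we do not claim efficiency.

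**Coefficient-dependent networks.** Marcati and Schwab (2024) prove expression rates under uniform coercivity and continuity bounds. Alber et al. (2026) and Wang, Kong, and Lin (2026) interpolate or learn local spaces. We know of no earlier maximum-norm estimate that is uniform in both coefficients at cross points.

## 2 Preliminary

### Interface Problems

Let $\Omega\subset\mathbb R^2$ be a rectangle made of $M$ congruent square cells, and let $\Gamma$ be the union of the interior cell edges. We seek $u\in H_0^1(\Omega)$ with

$$\mathcal B(u,\varphi):=\int_\Omega a\nabla u\cdot\nabla\varphi+bu\varphi=\int_\Omega f\varphi+\int_\Gamma g\varphi\qquad(\varphi\in H_0^1(\Omega)).\tag{1}$$

Thus the outward fluxes $a\partial_\nu u$ of two cells add up to $g$ on their common edge.

On each cell $K$, the coefficients $a=a_K>0$ and $b=b_K\ge0$ are constants. The data $f$ on each cell and $g$ on each edge are polynomials of degree at most $k$. Nonzero jumps and boundary values are allowed if they are those of a cellwise polynomial of degree at most $k$. Subtracting that polynomial gives (1), and our results apply to the difference.

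We rescale so that cells have side 2. The solution is continuous on $\overline\Omega$ and smooth in each cell up to the open edges.

Throughout, $\|\cdot\|$ is the maximum norm. Constants $C,c>0$ depend only on $k$. The integer $n\ge4$ is the accuracy parameter, and $A\lesssim B$ means $A\le Cn^CB$.

### Prior Physical Information

Write $\lfloor s\rfloor_+=\max(0,\lfloor s\rfloor)$, with $\log0=-\infty$. For cells $K,K'$ sharing an edge, put

$$\mu_K=\sqrt{b_K/a_K},\quad \sigma_K=\sqrt{a_Kb_K},\quad l_K=\Big\lfloor\log_2\frac{\mu_K}{n}\Big\rfloor_+,\quad l_{KK'}=\Big\lfloor\log_2\frac{\sigma_K}{a_{K'}}\Big\rfloor_+.\tag{2}$$

**Layers.** Let $w_K=2^{-l_K}$. Then $\mu_Kw_K<2n$, and $\mu_Kw_K\ge n$ if $l_K>0$. In the latter case, the *core* of $K$ is the set of points farther than $w_K$ from $\partial K$. There we use the polynomial particular solution

$$U_K=b_K^{-1}\sum_{m\ge0}\mu_K^{-2m}\Delta^mf.$$

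**Elements.** Diagonals and midlines cut each cell into eight triangles. Each contains one grid vertex $P$ and one half-edge issuing from $P$, called a *ray*. Write the triangle as $0<y<x<1$, with $x$ measured from $P$ along the ray. Its *element of level* $i\ge0$ is

$$X=\{2^{-i-1}<x<2^{-i},\ 0<y<\min(x,w_K)\}.$$

We call $X$, and $K$ at this level, *thin* if $i<l_K$ and *open* otherwise. Thin elements are rectangles and open elements are trapezoids. The elements and the cores tile $\Omega$. Put $h_X=\min(2^{-i},w_K)$.

**Necks.** The *critical levels* at $P$ are $0$ and the numbers $l_K,l_{KK'}$ of the cells at $P$. There are at most 13 of them.

Let $\alpha<\beta$ be consecutive critical levels, with $\beta=\infty$ after the last. If $\beta-\alpha>2n$, the elements at $P$ of levels $\alpha+n\le i<\beta-n$ form a *neck*. Level $\alpha+n-1$ is its *outer collar*. If $\beta<\infty$, level $\beta-n$ is its *inner collar*. Elements outside the necks are *resolved*, and each cell has $O(n)$ of them.

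Fix a neck. Each cell at $P$ is thin at all levels $\alpha\le i<\beta$ or open at all of them. A ray $F$ is *pinned* in three cases:

- it lies on $\partial\Omega$;
- it separates two thin cells;
- it separates a thin cell $K$ from an open cell $K'$, and $l_{KK'}\ge\beta$.

Its pinned value is $c_F=0$ in the first case. In the other two cases it is

$$c_F=\frac{g(P)+\sum\sigma_KU_K(P)}{\sigma_F},\qquad \sigma_F=\sum\sigma_K,\tag{3}$$

where the sums run over the thin cells adjacent to $F$.

All other rays are *free*. We *attach* a free ray to its open cell, or to the one with larger $a$ if both are open. Here and below, ties are broken by a fixed rule.

**Local basis in a neck.** Use polar coordinates $(r,\theta)$ at $P$. Let $A=-\partial_\theta^2$ on the open quadrants. Its boundary conditions are zero values on pinned rays, and continuity together with $\sum_{K\text{ open}}a_K\partial_\nu\Phi=0$ on free rays. This operator is self-adjoint in $L^2(a\,d\theta)$.

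For free rays $F\ne F'$ bounding an open cell $K$, set

$$W_{FF'}=a_K\Big/\sum_{K'\text{ open, adjacent to }F}a_{K'},$$

and let all other entries be zero. For $0\le\gamma<1$, the equation $A\Phi=\gamma^2\Phi$ holds exactly when

$$\Phi=\frac{\xi_F\sin\gamma(\frac\pi2-\theta)+\xi_{F'}\sin\gamma\theta}{\sin(\gamma\pi/2)}\quad\text{on each quadrant},\qquad W\xi=\cos\frac{\gamma\pi}2\,\xi.$$

Here $\theta$ is measured from $F$, $\xi=0$ on pinned rays, and $\gamma=0$ is understood as a limit. The matrix $W$ couples horizontal rays only to vertical ones. Hence there are at most two such modes, and they are found from a quadratic equation.

Let $\kappa_0(\theta)$ be linear on each open quadrant, equal to $c_F$ on pinned rays, and subject to the above conditions on free rays. On components with no pinned ray, take $\kappa_0=0$. The affine space $\mathcal K$ consists of the functions

$$\kappa=\kappa_0(\theta)+\sum_{\gamma<1}(c_\gamma r^\gamma+c_\gamma'r^{-\gamma})\Phi_\gamma(\theta)\quad\text{on open cells}.\tag{4}$$

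The sum counts multiplicities. For $\gamma=0$ the radial factors are $1$ and $\log r$, and all $c'_\gamma$ vanish if $\beta=\infty$. We extend $\kappa$ to thin elements by

$$\kappa=U_K(x,y)+\big(\kappa_F(x)-U_K(x,0)\big)\frac{\sinh\mu_K(w_K-y)}{\sinh\mu_Kw_K},\tag{5}$$

where $\kappa_F=c_F$ on a pinned ray and $\kappa_F$ is the trace of (4) on a free ray. A neck thus carries at most four unknowns, however long it is.

## 3 Methods

**Trial functions.** Let $p=C_1n$, where $C_1$ is a sufficiently large integer depending on $k$. On a collar, let $\chi$ be linear in $x$, equal to 1 next to the neck and 0 at the other end. The affine space $V_n$ consists of the continuous functions that vanish on $\partial\Omega$ and have the following form:

- on each core, $U_K$;
- on each neck, some $\kappa\in\mathcal K$;
- on each resolved element, a polynomial of degree at most $p$ in each of $x$ and $\eta=y/\min(x,w_K)$, with $\chi\kappa$ added on the collars.

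There are $O(n^3)$ unknowns per cell. The basis near a vertex depends only on the cells at that vertex.

**Residuals.** For $v\in V_n$, let $R=-a\Delta v+bv-f$. On each interior side of an element, let $q$ be the sum of the two outward fluxes of $v$ minus $g$, where $g=0$ off $\Gamma$.

Put $Z_X=2^ia_K$ for an open element of level $i$, and $Z_X=\sigma_K$ for a thin element. Each interior side of a resolved element is *owned* by an adjacent resolved element, the one with larger $Z$ if there are two. Boundary sides have no owner.

**Conservation.** A tiny flux imbalance can shift the solution arbitrarily far on an isolated conductor. We therefore balance fluxes exactly, as in equilibrated error estimators. Form a circuit whose *nodes* are the open resolved elements. It has three kinds of branch $e$, with capacities $\omega_e$.

1. Each side $e$ of a node, unless shared with a neck, gives a branch. It leads to the neighbouring node, or to ground if the neighbour is thin or $e\subset\partial\Omega$. Its capacity is $|e|Z_{X'}$, where $X'$ is the adjacent element that does not own $e$.
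2. Each node $X$ has a branch to ground of capacity $b|X|$.
3. In each open triangle of a finite neck, a branch of capacity $a/(\beta-\alpha)$ joins the two collar elements.

For a node $X$ in an outer collar, let $s_X$ be the integral of $f$ over the part of the neck in its triangle. If the ray of that triangle is free and attached to its cell, add the integral of $g$ over the neck's part of the ray. For other nodes put $s_X=0$.

Let $J_e(v)$ be the total outward flux through $e$ from the element that does not own $e$. By the divergence theorem, the net residual of a node is

$$Q_X:=\int_XR+\sum_{e\text{ owned}}\int_eq-s_X=\int_X(bv-f)+\sum_{e\text{ owned}}\Big(J_e-\int_eg\Big)-\sum_{e\text{ not owned}}J_e-s_X.\tag{6}$$

Orient the branches and give each an unknown $j_e$. The pair $(v,j)$ is *admissible* if, at every node, $Q_X$ equals the net outflow of the currents $\omega_ej_e$.

**Loss function.** Place a Chebyshev–Lobatto grid with $C_2n$ points in each of $x,\eta$ on every resolved element, with $C_2$ sufficiently large. Define

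$$\mathcal L(v,j)=\sum_{X\text{ resolved}}Z_X^{-2}\Big(\sum_{\text{points of }X}h_X^2R^2+\sum_{\text{points of owned sides}}q^2\Big)+\sum_ej_e^2.\tag{7}$$

In the last expression of (6), $\int_Xv$ and $J_e$ are evaluated by interpolatory quadrature on these grids. The data integrals are exact. So are the fluxes at neck ends, which are differences of the harmonic conjugate of (4). The loss needs no labels. Unlike that of PI-TFPONet, it includes the equation residual.

**Network architecture.** By a *network* we mean a fixed feed-forward graph in exact real arithmetic. Its operations are $+,-,\times,/$, comparison, integer part, $\exp$, $\log$, $\sin$ and $\arctan$. One block, shared by all vertices, computes the local bases. A second block minimizes (7), and a third evaluates $v$. Integer parts are used only in (2).

## 4 Theoretical Results

### Uniform Convergence

**Theorem 1.** *In the setting of Section 2, let $n\ge C\log(2M)$. Every admissible pair satisfies*

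$$\|u-v\|\le Cn^C\sqrt{M\,\mathcal L(v,j)}+CMe^{-cn}\|u\|,\tag{8}$$

*and some admissible pair satisfies*

$$\mathcal L(v,j)\le CMe^{-2cn}\|u\|^2.\tag{9}$$

*In particular, every minimizer of $\mathcal L$ over admissible pairs satisfies $\|u-v\|\le CMe^{-cn}\|u\|$. The constants depend only on the degree $k$ of the data.*

**Proof sketch.** The solution is analytic at each dyadic scale, with bounds free of the coefficients (Lemma 1). Inside a neck it approaches $\mathcal K$ exponentially fast (Lemma 2). The current generated by a unit source also obeys bounds free of the coefficients (Lemma 3). Testing the residual against the corresponding potential gives (8), and interpolation gives (9). Complete proofs are in the Appendix.

### The Coefficient-to-Solution Operator

**Theorem 2.** *Fix the grid, the degree $k$ and $0<\tau<1/2$. There is a network, in the sense of Section 3, with at most $CM^{3/2}\log^C(2M/\tau)$ operations that maps $(a,b,f,g)$ and a point $z\in\overline\Omega$ to a number within $\tau\|u\|$ of $u(z)$. The same network works for all $a\in(0,\infty)^M$, all $b\in[0,\infty)^M$ and all data of degree at most $k$.*

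### Necessity of Neighbour-Dependent Bases

**Theorem 3.** *Let $\Omega=(-2,2)^2$, $K_\pm=\pm(0,2)^2$ and $g=0$. Let $u_\varepsilon$ solve (1) with $a=b=1$, $f=\pm1$ on $K_\pm$, and $a=\varepsilon$, $b=f=0$ on the other two cells. Then $\|u_\varepsilon\|\le1$. For every finite-dimensional space $V\subset L^\infty(K_+)$,*

$$\inf_{v\in V}\|u_\varepsilon-v\|_{K_+}>1/5\qquad\text{for all sufficiently small }\varepsilon.$$

The data on $K_+$ do not depend on $\varepsilon$. Theorem 3 therefore applies to the fixed trunks of DeepONet and IONet, and to the PI-TFPONet basis on any fixed refinement.

**Remark.** Suppose $b\ge b_0>0$ and $f$ is cellwise $C^{k+1}$ on a grid of spacing $h$. By the maximum principle, replacing $f$ with its cellwise Taylor polynomial changes $u$ by at most $Ch^{k+1}\|f\|_{C^{k+1}}/b_0$. With $k=1$ and $n$ a large multiple of $\log(2/h)$, this gives the order $h^2$ sought by Du et al., in the planar maximum norm and uniformly in $a$.

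## 5 Conclusion

On planar square grids, the scales at a vertex split into a bounded number of short ranges and a bounded number of necks. Polynomials resolve the short ranges, and at most four explicit functions describe each neck. This gives pointwise accuracy at a cost independent of all cellwise constant coefficients.

The results are theoretical. The network is constructed explicitly, and we do not analyze gradient training or rounding errors. Curved interfaces and three dimensions are not covered.

## Appendix: Additional Theoretical Results

### A.1 Regularity Estimate

**Lemma 1.** *Let $\|u\|=1$. For every cell $K$ and interior edge $F$,*

$$\|f\|_K\le C(a_K+b_K),\qquad \|g\|_F\le C\sum_{K\text{ adjacent to }F}(a_K+\sigma_K).\tag{10}$$

*In the coordinates of any triangle of $K$, for $0<x\le1$, $0\le y\le2$ and $m=m_1+m_2\ge1$,*

$$|\partial_x^{m_1}\partial_y^{m_2}u|\le C^{m+1}(m/x)^{m_1}(\mu_K+m/x)^{m_2}.\tag{11}$$

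*If $l_K>0$, then $\|U_K\|_K\le C$ and $|u-U_K|\le Ce^{-\mu_K\operatorname{dist}(\cdot,\partial K)}$ on $K$.*

**Proof.** Test (1) with $f$ times the square of the polynomial bubble of $K$, and move all derivatives onto the test function. Equivalence of norms on polynomials gives the bound on $f$.

In the column of cells $0<x<2$, the coefficients depend only on $y$. Let $H=a^{-1}(-\partial_ya\partial_y+b)$, with Dirichlet conditions. By the maximum principle, $(1+sH)^{-1}$ is a contraction in the maximum norm for $s>0$. If $z_{xx}=Hz$ on $[x-\delta,x+\delta]$, the spectral theorem gives

$$z_x(x)=\frac{\delta\sqrt H}{\sinh(\delta\sqrt H)}\,\frac{z(x+\delta)-z(x-\delta)}{2\delta},\qquad \frac{\delta\sqrt H}{\sinh(\delta\sqrt H)}=\prod_{m\ge1}\Big(1+\frac{\delta^2H}{m^2\pi^2}\Big)^{-1}.$$

Hence $\|z_x(x)\|\le\delta^{-1}\sup\|z\|$. By iteration, $\|\partial_x^mz(x)\|\le(m/\delta)^m\sup\|z\|$.

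The equation in the column has a particular solution that is a polynomial of degree at most $k$ in $x$. Its coefficients are $H^1$ functions of $y$, so they are bounded. Consequently the numbers

$$T_m=\sup_{0<x<2}\min(x,2-x)^m\|\partial_x^mu(x,\cdot)\|$$

are finite. The function $\partial_x^{k+1}u$ solves the homogeneous equation, so $T_{k+1+m}\le C(Cm)^mT_{k+1}$. Combine this with the interpolation inequalities $T_m\le\epsilon T_{k+2}+C_\epsilon T_0$ for $m\le k+1$. We obtain $T_m\le C(Cm)^m$, which is (11) for $m_2=0$.

For even $m_2$, apply $u_{yy}=(\mu_K^2-\partial_x^2)u-f/a_K$ repeatedly. All derivatives of $f/a_K$ are at most $C(1+\mu_K^2)$. For odd $m_2$, use $\|\varphi'\|\le2\|\varphi\|/\delta+\delta\|\varphi''\|$ on $[0,2]$ with $\delta=(\mu_K+m/x)^{-1}$.

The flux condition on $1/2\le x\le1$ now gives the bound on $g$. If $l_K>0$, then $\mu_K\ge1$, so (10) bounds $U_K$. The last claim follows by comparing $u-U_K$ with $C$ times the sum of $e^{-\mu_K\operatorname{dist}(\cdot,F)}$ over the four edges $F$ of $K$. ∎

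On an element of level $i$, the *scaled derivatives* are $(2^{-i}\partial_x)^{m_1}(h_X\partial_y)^{m_2}$. Since $\mu_Kh_X\le2n$, those of $u$ up to order four are $\lesssim\|u\|$. We use the following standard interpolation fact. If a function is $\lesssim\epsilon\le1$ and its scaled derivatives up to order four are $\lesssim1$, then those up to order two are $\lesssim\epsilon^{1/2}$.

### A.2 Approximation in a Neck

Fix a neck and let $\|u\|=1$. At a level $\alpha\le i<\beta$, the definitions (2) give

$$\begin{aligned}
(1+\mu_K)x&\lesssim2^{\alpha-i}&&(K\text{ open}),\\
(\mu_Kx)^{-1}&\le C2^{i-\beta}&&(K\text{ thin}),\\
\sigma_Kx&\le C2^{\alpha-i}a_{K'}&&(K\text{ thin},\ K'\text{ open, common ray free}),\\
a_{K'}/x&\le C2^{i-\beta}\sigma_K&&(K\text{ thin},\ K'\text{ open, common ray pinned}).
\end{aligned}\tag{12}$$

Thin cells have $a_K\le\sigma_K$. Thus (10) yields

$$\begin{aligned}
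x^2\|f\|_K&\lesssim2^{\alpha-i}a_K&&(K\text{ open}),\\
x\|g\|_F&\lesssim2^{\alpha-i}a_K&&(F\text{ free and attached to }K),\\
\|g\|_F&\lesssim\sigma_F&&(F\text{ pinned and interior}).
\end{aligned}\tag{13}$$

In particular $|c_F|\lesssim1$, and so $\|\kappa_0\|\lesssim1$. Put $t=-\log r$ and $D=\min(i-\alpha,\beta-i)$.

**Lemma 2.**

*(a) In an open cell, each $\kappa\in\mathcal K$ is an entire function of $(t,\theta)$. Within any fixed complex distance of an open element $X$, it is bounded by $C\|\kappa\|_X$.*

*(b) There is $\kappa\in\mathcal K$ such that, in the neck and its collars, the scaled derivatives of $u-\kappa$ up to order two are $\lesssim e^{-cD}$ on open elements and $\lesssim e^{-cn}$ on thin elements.*

**Proof.** (a) The function $\kappa$ is annihilated by $\partial_t\prod_\gamma(\partial_t^2-\gamma^2)$ and by $\partial_\theta^2\prod_\gamma(\partial_\theta^2+\gamma^2)$. For each number of modes, the common kernel has fixed finite dimension. Through its Cauchy data it depends continuously on the numbers $\gamma\in[0,1]$. Compactness gives the claim.

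(b) *Step 1: the conditions on the rays.* In a thin cell, $z=u-U_K$ satisfies $z_{yy}-\mu_K^2z=O(x^{-2})$ by (11). Multiply by $e^{-\mu_Ky}$ and integrate over $0<y<1$. This gives, on the ray,

$$a_K\partial_\nu u=\sigma_K\big(u-U_K(P)+O(x+(\mu_Kx)^{-1})\big).$$

The flux from an open cell $K'$ is $\lesssim a_{K'}/x$. The flux condition, together with (3), (12) and (13), therefore gives $|u-c_F|\lesssim2^{-D}$ on pinned rays. By interpolation, the first two $t$-derivatives of this defect are $\lesssim2^{-D/2}$.

On a free ray attached to $K$, consider the defect

$$a_K^{-1}x\sum_{K'\text{ open}}a_{K'}\partial_\nu u.$$

It equals $a_K^{-1}x$ times the difference between $g$ and the flux from the thin cell, if there is one. By (11)–(13), this defect and its first two $t$-derivatives are $\lesssim2^{-D}$. Inside open cells,

$$|u_{tt}+u_{\theta\theta}|=r^2|bu-f|/a\lesssim2^{-D}.$$

Subtract from $u-\kappa_0$ each defect times the appropriate cubic Hermite basis function in $\theta$. Do this in the open cell adjacent to a pinned ray, and in the attached cell of a free ray. Let $I=\{t:2^{1-\beta}<r<2^{-\alpha}\}$ and $\delta(t)=\operatorname{dist}(t,\partial I)$, so that $e^{-\delta}$ is comparable to $2^{-D}$. The resulting function $\zeta$ takes values in the domain of $A$ and satisfies

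$$\zeta''-A\zeta=\rho,\qquad\|\zeta(t)\|\lesssim1,\qquad\|\rho(t)\|+\|(u-\kappa_0-\zeta)(t)\|\lesssim e^{-\delta(t)/2}.$$

*Step 2: a spectral splitting in the maximum norm.* The semigroup $e^{-sA}$ is a maximum-norm contraction. Hence $\|(A-\lambda)^{-1}\|\le1/|\operatorname{Re}\lambda|$ for $\operatorname{Re}\lambda<0$.

The matrix $W$ is substochastic and similar to a symmetric matrix. Its eigenvalues, at most four, can be written $\cos(\gamma_m\pi/2)$ with $\gamma_m\in[0,2]$. Choose $\gamma_*\in[1/8,1/4]$ at distance at least $1/80$ from every $\gamma_m$.

To solve $(A-\gamma^2)\phi=s$ for complex $\gamma$ with $|\gamma|=\gamma_*$, first solve with zero Dirichlet values in each quadrant. The ray values $\xi$ then satisfy

$$(W-\cos(\gamma\pi/2))\xi=O(\|s\|).$$

This matrix has bounded entries, and its determinant is bounded away from zero. Cramer's rule gives $\|(A-\lambda)^{-1}\|\le C$ on $|\lambda|=\gamma_*^2$.

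Let $\Pi$ be the spectral projection onto the eigenvalues below $\gamma_*^2$. Integration over this circle gives, for real $s$,

$$\|\Pi\|\le C,\qquad\|A^{-1/2}\sinh(s\sqrt A)\Pi\|\le Ce^{|s|/4}.\tag{14}$$

Next integrate over the boundary of $\{|\lambda|>\gamma_*^2,\ |\arg\lambda|<3\pi/4\}$. There the resolvent is at most $C/|\lambda|$, and $\operatorname{Re}\sqrt\lambda\ge c|\lambda|^{1/2}$. This gives

$$\begin{aligned}
\|A^{-1/2}e^{-s\sqrt A}(1-\Pi)\|&\le Ce^{-cs}&&(s\ge0),\\
\Big\|\frac{\sinh((L-s)\sqrt A)}{\sinh(L\sqrt A)}(1-\Pi)\Big\|&\le Ce^{-cs}&&(1\le s\le L\le\infty).
\end{aligned}\tag{15}$$

For $L=\infty$ the quotient means $e^{-s\sqrt A}$.

*Step 3: conclusion.* The function

$$-\tfrac12\int_IA^{-1/2}e^{-|t-t'|\sqrt A}(1-\Pi)\rho(t')\,dt'$$

is $\lesssim e^{-c\delta(t)}$ and solves the same equation as $(1-\Pi)\zeta$. Their difference is a bounded homogeneous solution, so it is recovered from its end values by the second kernel in (15). Therefore $\|(1-\Pi)\zeta(t)\|\lesssim e^{-c\delta(t)}$.

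Let $t_*$ be the midpoint of $I$, or $\infty$ if $\beta=\infty$. By (14),

$$\Big\|\int_{t_*}^tA^{-1/2}\sinh((t-t')\sqrt A)\,\Pi\rho(t')\,dt'\Big\|\lesssim e^{-\delta(t)/2}.$$

Subtracting this integral from $\Pi\zeta$ leaves a bounded homogeneous solution in the range of $\Pi$. It has the form $\kappa-\kappa_0$ with $\kappa\in\mathcal K$. Thus $|u-\kappa|\lesssim e^{-cD}$ on open elements.

On a thin element of the neck or a collar, $z=u-\kappa$ satisfies $z_{yy}-\mu_K^2z=O(x^{-2})$. It is $\lesssim e^{-cD}$ at $y=0$ and $O(e^{-n})$ at $y=w_K$. The maximum principle in $y$ and (12) give $|z|\lesssim e^{-cn}$. The derivative bounds follow by interpolation from (a), (5) and (11). ∎

### A.3 Stability Estimate

Let $\phi\ge0$ be bounded with $\int\phi=1$. Let $G\in H_0^1(\Omega)$ solve $\mathcal B(G,\varphi)=\int\phi\varphi$ for all $\varphi$. Then $G$ is bounded and nonnegative. Write $G_X$ for its mean over $X$.

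**Lemma 3.** *We have $\int_\Omega bG\le1$, and the following hold.*

*(a) For an open element $X$ of level $i$,*

$$4^i\int_X|G-G_X|+2^i\int_{\partial X}|G-G_X|\le C/a_K.$$

*(b) If $l_K>0$ and $y_0\in\{0,w_K\}$, then $\sigma_K\int_{w_K}^1G(x,y_0)\,dx\le C$. Every thin element satisfies $\sigma_K\int_{\partial X}G\lesssim1$.*

*(c) Give each node the potential $G_X$, and give the ground the potential 0. On every branch, $\omega_e$ times the absolute potential difference is $\lesssim1$.*

**Proof.** For $0\le s<s'$, test with $\varphi=\min((G-s)_+,s'-s)$:

$$\int_{\{s<G<s'\}}a|\nabla G|^2+\int bG\varphi\le s'-s.\tag{16}$$

Take $s=0$, divide by $s'$ and let $s'\to0$. This gives $\int bG\le1$.

(a) We use the level-set argument of Talenti (1976) inside a single cell. Let $Y\subset K$ be a square or an open element. Let $V(s)$ be the area of $\{a_KG>s\}\cap Y$, and let $\pi(s)$ be its perimeter relative to $Y$.

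The coarea formula, Cauchy–Schwarz and (16) give $\pi^2\le-V'$ almost everywhere. The relative isoperimetric inequality gives $\pi\ge c\min(V,|Y|-V)^{1/2}$. Integrating over the values of $s$ with $0<V<|Y|$, we obtain

$$\int_Ya_K|\nabla G|=\int\pi\,ds\le C\int_0^{|Y|}\frac{dV}{\min(V,|Y|-V)^{1/2}}\le C|Y|^{1/2}.\tag{17}$$

The Poincaré and trace inequalities in $W^{1,1}(X)$ now give (a).

(b) Let $\vartheta\ge0$ be supported in $(0,2)$ and equal to 1 on $[w_K,1]$, with $\vartheta\le1$ and $|\vartheta''|\le C\mu_K^2$. Use the nonnegative test function

$$\varphi=\vartheta(x)\,s(1-\mu_Ks)_+^2,\qquad s=(y-y_0)_+.$$

Since $\mathcal B(G,\varphi)\ge0$, integration by parts gives

$$\int G(x,y_0)\vartheta(x)\,dx\le\int_{y>y_0}G(-\Delta\varphi+\mu_K^2\varphi)\le C\mu_K\int_KG\le C/\sigma_K.$$

This proves the first claim, and it handles the long sides of thin elements. A short side is covered by $O(n)$ sides of squares $Y\subset K$ of side $1/\mu_K$. For each of these, the trace inequality and (17) give

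$$\sigma_K\int_{\partial Y}G\le C\sigma_K\Big(\mu_K\int_YG+\int_Y|\nabla G|\Big)\le C.$$

(c) For a branch of the first kind, compare both potentials with the mean of $G$ on the side, using (a), (b) or $G=0$ on $\partial\Omega$. For the second kind, use $\int bG\le1$. For the third kind, (a) shows that the means on consecutive open levels differ by at most $C/a_K$. ∎

### A.4 Proof of Theorem 1

Put $S=\|u\|+\|v\|$.

**Step 1: finite points.** By Lemma 2(a), each $\kappa$ is $\lesssim S$ on its collars, and hence so are the polynomial parts of $v$. Consider the functions $v$, $h_XR/Z_X$, $q/Z_X$ and $a\partial_\nu v/Z_X$ on a resolved element or its sides. By (10) and $\mu_Kh_X\le2n$, they are bounded by $e^{Cn}S$ in a fixed complex neighbourhood of the reference square or side.

For large $C_2$, their Chebyshev interpolation errors are therefore $O(e^{-n}S)$. Let $E_X$ be the supremum of $h_X|R|/Z_X$ on $X$ and of $|q|/Z_X$ on its owned sides. There are $O(Mn)$ resolved elements and branches, so

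$$\sum_XE_X+\sum_e|j_e|\lesssim\sqrt{M\mathcal L}+Me^{-n}S.\tag{18}$$

Each quadrature error in (6) is a current along one branch, of size $O(e^{-n}S\omega_e)$. We may thus treat (6) as exact after changing each $j_e$ by $O(e^{-n}S)$.

**Step 2: proof of (8).** Integration by parts gives

$$\int(v-u)\phi=\mathcal B(v-u,G)=\int RG+\int_{\text{sides}}qG.$$

There is no contribution from the vertices, since $G$ is bounded and $r|\nabla\kappa|\to0$ there. Also $R=0$ in the cores.

By Lemma 3, a thin resolved element and its owned sides contribute $\lesssim E_X$. A node and its owned sides contribute $(Q_X+s_X)G_X+O(E_X)$.

Now consider a neck. By (5), (12) and Lemma 2(a), its thin elements have $|R|\lesssim2^{-n}b_KS$. On their sides $y=w_K$, we have $|q|\lesssim e^{-n}\sigma_KS$. On pinned interior rays, (3), (12) and (13) give $|q|\lesssim2^{-n}\sigma_FS$. By Lemma 3, all of these contribute $\lesssim2^{-n}S$.

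What remains is $R=b\kappa-f$ on open elements and $q$ on free rays. There $q=-g$, plus a flux $\lesssim\sigma_{K'}S$ if the ray borders a thin cell $K'$.

Fix an open triangle of a cell $K$, with elements $X_i$ for $\alpha\le i<\beta$. Let $\mathfrak m$ be the measure $b_K\,dx\,dy$, with $\sigma_{K'}\,dx$ added on its ray if that ray is free and borders a thin cell $K'$. Let $\mathfrak m_i$ be its mass at level $i$. By (12),

$$\mathfrak m_i\le2^{\alpha-i}\mathfrak m_\alpha,\qquad\mathfrak m_\alpha\lesssim a_K,\qquad\mathfrak m_\alpha\le C\sum_{e:\,X_\alpha\to\text{ground}}\omega_e.\tag{19}$$

Lemma 3(c) gives $\mathfrak m_\alpha G_{X_\alpha}\lesssim1$. With Lemma 3(a), it follows that

$$\int_{\text{neck}}G\,d\mathfrak m\le\sum_{i\ge\alpha+n}2^{\alpha-i}\mathfrak m_\alpha\Big(G_{X_\alpha}+\frac{C(i-\alpha)}{a_K}\Big)\lesssim2^{-n}.$$

This bounds all remaining terms except those containing $-f$ and $-g$. In those terms, replace $G$ by $G_X$, where $X$ is the outer collar element of the triangle. They then sum to $-s_XG_X$. By (13) and Lemma 3(a), the replacement costs

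$$\lesssim S\sum_{i\ge\alpha+n}2^{\alpha-i}(i-\alpha)\lesssim2^{-n}S.$$

There are $O(M)$ necks, so

$$\Big|\int(v-u)\phi-\sum_XQ_XG_X\Big|\lesssim\sum_XE_X+M2^{-n}S.$$

Admissibility, summation by parts and Lemma 3(c) give $|\sum Q_XG_X|\lesssim\sum|j_e|$. Use (18) and take the supremum over $\phi$:

$$\|u-v\|\lesssim\sqrt{M\mathcal L}+M2^{-n}S.$$

Finally $S\le2\|u\|+\|u-v\|$. For $n\ge C\log(2M)$, the term containing $\|u-v\|$ on the right can be absorbed. This proves (8).

**Step 3: a good trial function.** Let $\|u\|=1$; the case $u=0$ is trivial. Summing the Taylor series with (11) shows that $u$ extends holomorphically to increments $|\Delta x|,|\Delta y|\le cx$, with the bound $Ce^{C\mu_K|\Delta y|}$. As a function of $(x,\eta)$, it is therefore bounded by $e^{Cn}$ in a fixed complex neighbourhood of each reference square.

Interpolate $u$ with degree $p-1$ at the Chebyshev–Lobatto points of every resolved element. For large $C_1$, the error and its scaled derivatives up to order two are $O(e^{-n})$. Replace the nodal values on core boundaries by those of $U_K$. By Lemma 1 and Markov's inequality, this changes the scaled derivatives by $\lesssim e^{-n}$. Call the result $\mathcal Iu$.

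Let $v$ equal $U_K$ on cores, the function $\kappa$ of Lemma 2(b) on necks, $(1-\chi)\mathcal Iu+\chi\kappa$ on collars, and $\mathcal Iu$ elsewhere. Then $v\in V_n$.

Put $d=v-u$. Its scaled derivatives up to order two are $\lesssim e^{-cn}$ on every element. On cores, Lemma 1 and the interior gradient estimate give $|\nabla d|\le C\mu_Ke^{-n}$. Now $R=-a\Delta d+bd$, and $q$ is the sum of the outward fluxes of $d$. Hence $E_X\lesssim e^{-cn}$ for all resolved $X$.

**Step 4: the currents.** Since $u$ has zero residual, (6) becomes

$$Q_X=\int_Xbd+\sum_{e\text{ owned}}J_e(d)-\sum_{e\text{ not owned}}J_e(d)-s_X.$$

Call a current on a branch $e$ *small* if it is $\lesssim e^{-cn}\omega_e$. The term $\int_Xbd$ is a small current to ground. Each $J_e(d)$ other than those at neck ends is a small current on its own branch, because it is evaluated in the element that defines $\omega_e$.

It remains to treat the fluxes at neck ends and the terms $-s_X$. Cut the neck's part of an open triangle at the middle level into two halves $Y$. If $\beta=\infty$, do not cut it. On $Y$ we have $a\Delta d=f-bu$, so

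$$J_{\text{end}}(d)=\int_Y(f-bu)-\int_{\partial Y\setminus\text{end}}a\,\partial_\nu d.$$

By Lemma 2(b), the flux of $d$ through each lateral side of $Y$ is $\lesssim a_Ke^{-cn}$. Its flux through the cut is $\lesssim a_Ke^{-c(\beta-\alpha)}$. We account for each term in turn.

- *The cut.* Its flux is a small current on the branch of the third kind.
- *The diagonal.* Its flux is a small current between the two adjacent collar elements of $K$.
- *A pinned ray.* Its flux is a small current from the collar element to ground. That branch has capacity comparable to $a_K$, by (12).
- *A ray between two open cells.* The two fluxes of $d$ add up to $-g$. The flux from the cell with smaller $a$ is a small current between the adjacent collar elements. The attached cell is left with $\int g$.
- *A free ray bordering a thin cell $K'$.* Here $\partial_\nu\kappa=0$ on the open side, so $-a_K\partial_\nu d=g+O(\sigma_{K'})$. This leaves $\int g$ and a remainder.
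- *The remainders and $\int_Ybu$.* These total at most $C2^{-n}\mathfrak m_\alpha$. Carry them outward through the resolved elements of the triangle to $X_\alpha$, and from there to ground. By (19) these currents are small. The part from the inner half is $\lesssim a_K2^{-(\beta-\alpha)/2}$, so it first crosses the branch of the third kind as a small current.
- *The integrals of $f$ and $g$.* By (13), those from the inner half also cross that branch as a small current. At the outer collar, the integrals from both halves then cancel $-s_X$ exactly.

Each branch is used a bounded number of times. We obtain an admissible pair with $|j_e|\lesssim e^{-cn}$. The loss has $O(Mn^3)$ terms, so (9) follows after decreasing $c$.

A nonnegative quadratic attains its minimum on a nonempty affine space. The last assertion of the theorem now follows from (8) and (9). ∎

### A.5 Proof of Theorem 2

Take $n=\lceil C\log(2M/\tau)\rceil$. At each vertex, the critical levels, the pinned values and the modes in (4) are computed with $O(1)$ operations. Square roots and inverse cosines are expressible through $\exp$, $\log$ and $\arctan$. The entries of (6) and (7), and the continuity conditions on the polynomial parts, cost $n^C$ operations per vertex.

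Minimizing $\mathcal L$ is a linear least-squares problem with linear equality constraints. It has $O(n^3)$ unknowns per vertex, and each term or constraint couples only neighbouring vertices.

We apply nested dissection (George 1973). Eliminating the interior unknowns of a block of vertices leaves a convex quadratic on an affine subspace of its interface unknowns. Two blocks with $O(s)$ interface unknowns are merged in $O(s^3)$ operations by Gaussian elimination with pivoting, discarding redundant constraints. Bisecting the longer side at each stage gives a total of $O(M^{3/2}n^9)$ operations, including back substitution.

All arrays can be padded to sizes that depend only on the grid and $n$. Pivoting and case distinctions are then carried out by comparisons and multiplications by 0 or 1, with harmless arguments supplied to inactive operations. This yields a fixed graph. Locating $z$ and evaluating $v(z)$ takes $O(Mn^C)$ further operations. Theorem 1 gives the accuracy. ∎

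### A.6 Proof of Theorem 3

The maximum principle gives $\|u_\varepsilon\|\le1$. The solution is continuous and odd under reflection in the origin, so $u_\varepsilon(0)=0$. Testing with $u_\varepsilon$ shows that its energy is bounded independently of $\varepsilon$.

Consider smooth functions on $\overline{K_+}$ that vanish on $\partial\Omega$ and near the origin. Points have zero capacity in the plane, so these are dense among the $H^1(K_+)$ functions that vanish on $\partial\Omega\cap\partial K_+$. Each extends to a function in $H_0^1(\Omega)$ that vanishes on $K_-$. When we test (1) with such an extension, the other two cells contribute $O(\sqrt\varepsilon)$.

Hence $u_\varepsilon$ converges weakly in $H^1(K_+)$ to the solution $u_0$ of $-\Delta u_0+u_0=1$, with zero Dirichlet data on the outer edges and zero Neumann data on the inner edges. By comparison,

$$u_0(x,y)\ge1-\frac{\cosh x+\cosh y}{\cosh2},$$

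and the right side exceeds $0.46$ near the origin. Averaging over a small neighbourhood of the origin in $K_+$ gives, for each fixed $\varepsilon$,

$$\liminf_{\varepsilon'\to0}\|u_{\varepsilon'}-u_\varepsilon\|_{K_+}\ge0.46.\tag{20}$$

Suppose that $u_\varepsilon$ were within $1/5$ of $V$ along a sequence $\varepsilon\to0$. The best approximants are bounded in a finite-dimensional space, so a subsequence of them converges. Along that subsequence, $\|u_\varepsilon-u_{\varepsilon'}\|_{K_+}\le2/5+o(1)$. This contradicts (20). ∎
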